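# On Computation with Step Pulses: A Short Proof of the Maass–Ruf Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider noise-free networks of spiking neurons whose pulses are step functions with finitely many steps. Maass and Ruf showed that such networks, with piecewise constant threshold functions and bounded real input and output, are real-time equivalent to a weak random access machine, the N⁻-RAM.

In this article we give a short, self-contained proof of their theorem. The machine simulates the network by sorting a fixed number of time points and consulting a finite table. The network simulates the machine by sending a volley of spikes along the flow chart of its program, using one kind of gate and no separate memory, clock or control unit.

As in the original result, the first simulation also covers piecewise monotone threshold functions. The second works for arbitrarily prescribed step pulses and threshold functions, within fixed bounds on delays, pulse lengths and refractory periods.

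## 1 Introduction

A spiking neuron sums the pulses that reach it and fires when the sum attains its threshold. Since firing times are real numbers, a network of such neurons (an SNN) can compute with analog values. Which operations it can perform on them depends on the shape of the pulses. Pulses with linear segments allow addition, subtraction and multiplication by constants [Maass 96]. For step pulses, Maass and Ruf [Maass 99] found an exact and much weaker description. These networks are real-time equivalent to the N⁻-RAM, a machine that can only copy and compare real numbers and shift them by constants.

Their proof, the only one known to us, builds a conventional computer out of neurons. A register is an oscillator whose phase is measured against a pacemaker, and a second oscillator holds its sign. Further oscillators hold the program state. Each instruction has its own module, and the control unit relies on the simulation of threshold circuits in [Maass 96]. In the other direction, the machine searches the constant segments of each membrane potential for a threshold crossing.

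In this article we show that the network does not have to store anything in a fixed place. We use one neuron for each pair of a program statement and a register. *Which* neurons fire tells us the current statement, and *when* they fire tells us the register contents. An assignment is then a set of delay lines, and a conditional jump takes two more neurons. Oscillators, signs, addressing and threshold circuits all disappear. The construction also copes with neurons that fire repeatedly during one long pulse, a possibility that the model allows and that is not discussed in [Maass 99]. For the other direction we replace the search by one observation: the next spike is determined by the order of a fixed number of time points.

Several ingredients are known. From [Maass 99] we keep the bounded window of relevant spikes, the finiteness of the set of potentials, the tentative firing times, and the shift of the time origin. Addition by a delay, and comparison by a race against prolonged inhibition, also appear there. Our gate realizes the "inhibit" operation of race logic and space-time algebra ([Madhavan 21], [Smith 20]). Smith obtains "≥" from two such operations as we do, and he describes delay-free functions by tables indexed by the order of their inputs. The state machines of [Madhavan 21] also operate on volleys, but keep them in memory devices between steps. Separate neurons for separate control states go back to [Minsky 67], travelling volleys to the synfire chains of [Abeles 91], and a similar finite classification of clock values to [Alur 94].

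Section 2 fixes the models. In Section 3 we prove the two simulations (Theorems 3.1 and 3.2), combine them (Theorem 3.3), and recover the lower bound that Maass and Ruf draw from them (Theorem 3.5). The statements are numbered as in [Maass 99]. The proofs use no result from the literature.

## 2 Definitions and Assumptions

The models are those of [Maass 99].

**Definition 2.1 (SNN).** *An SNN is a finite directed graph of neurons and synapses, with designated input and output neurons. A synapse $\langle u,v\rangle$ has a weight $w_{u,v}\ge0$ and a response function $\varepsilon_{u,v}$. A non-input neuron $v$ has a threshold function $\Theta_v:[0,\infty)\to(0,\infty]$ and the potential*

$$P_v(t)=\sum_{\langle u,v\rangle}\ \sum_{s\in F_u}w_{u,v}\,\varepsilon_{u,v}(t-s),$$

*where $F_u$ is the set of firing times ("spikes") of $u$. For input neurons these sets are given. Any other neuron $v$ fires first at $\inf\{t\ge0:P_v(t)\ge\Theta_v(0)\}$. After a spike at $s$ it fires next at $\inf\{t>s:P_v(t)\ge\Theta_v(t-s)\}$. If the set is empty, there is no such spike.*

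There are constants $0<\Delta_{min}<\Delta_{max}$, $0<\sigma_{min}<\sigma_{max}$ and $0<\tau_{ref}\le\tau_{end}$ for which the following conditions hold.

1. Each $\varepsilon_{u,v}$ vanishes outside an interval $[\Delta_{u,v},\Delta_{u,v}+\sigma_{u,v})$, with delay $\Delta_{u,v}\in[\Delta_{min},\Delta_{max}]$ and length $\sigma_{u,v}\in[\sigma_{min},\sigma_{max}]$. On this interval it is a step function with finitely many steps, which are all positive (an excitatory pulse, or EPSP) or all negative (an inhibitory pulse, or IPSP).¹
2. Each $\Theta_v$ satisfies $0<\Theta_v(0)<\infty$ and $\Theta_v\ge\Theta_v(0)$. It equals $\infty$ on $(0,\tau_{ref})$ and $\Theta_v(0)$ on $[\tau_{end},\infty)$.

Thus the spikes of a non-input neuron are at least $\tau_{ref}$ apart. The input and the spikes before time $t$ determine those before $t+\Delta_{min}$, so the firing rule has a unique solution. "Piecewise" always refers to finitely many pieces.

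**Definition 2.2 (N⁻-RAM).** *An N⁻-RAM has finitely many registers $R$ with contents $[R]$ in a fixed interval $[-B,B]$. One of them is the accumulator $A$. Its program is a finite list of labelled statements of the following kinds:*

- *ADD($\beta$) and SUBTRACT($\beta$), which change $[A]$ by a constant $\beta\in[0,B]$, where the result must lie in $[-B,B]$;*²
- *LOAD($R$) and STORE($R$), which copy $R$ to $A$ and $A$ to $R$;*
- *GOTO $\ell$, and the test IF COMPARE($R$) THEN GOTO $\ell$, which jumps if $[A]\ge[R]$;*
- *a single HALT.*

*Some registers initially hold the input, and the others hold fixed constants. The output is the difference of two designated registers at HALT.*

The input of an SNN consists of a fixed number of firing times from a bounded range. A signed number $x\in[-B,B]$ is presented as a spike at time $B+x$, with a reference input neuron firing at time $B$. The output is the difference between the first firing times of two output neurons.

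A step of an SNN is a spike, and a step of an N⁻-RAM is the execution of a statement. A simulation is *real-time* if it spends a bounded number of steps on each simulated step.

When we construct an SNN we follow the strong convention of [Maass 99]. We choose only the graph, the delays, the signs and the weights. The shapes of the response and threshold functions are prescribed, and they may vary from one synapse or neuron to the next. The six constants above are also prescribed, and are known in advance.³

¹ In [Maass 99] the steps are half-open, but $\varepsilon_{u,v}(\Delta_{u,v})=0$ is also stipulated. Our proofs apply equally if all pulses are taken to be open at the left end. We do not need the further condition imposed there on the maxima of EPSPs.

² If a statement that would leave the range is instead understood to do nothing, guard it by a comparison with a constant.

³ In [Maass 99], $\tau_{ref}$ and $\tau_{end}$ depend on the neuron; in a given network one takes their minimum and maximum. For a construction, some advance bound is unavoidable. Otherwise the refractory periods could be made so long, once the graph is fixed, that no neuron fires twice.

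## 3 Characterization of SNNs with Step Pulses for Analog Computations

**Theorem 3.1** *Let $\mathcal N$ be an SNN with piecewise constant response functions and piecewise monotone threshold functions, whose inputs and outputs lie in a bounded range. Then some N⁻-RAM simulates $\mathcal N$ in real-time.*

**Proof** Choose $L$ larger than $\Delta_{max}+\sigma_{max}$, $\tau_{end}$ and the bound on inputs and outputs. Choose an integer $K\ge L/\tau_{ref}$. The *record* at time $T$ consists of $T$, the input firing times, and for each non-input neuron the list of its $K$ latest firing times $\le T$.

It contains every spike of age less than $L$. An older spike has no further effect on potentials or thresholds. We may therefore pad short lists with numbers $\le T-L$, and replace any entry $\le T-L$ by another such number.

Let $\tilde P_v(t)$ be the potential computed from the recorded spikes alone. It is a sum of a fixed number of terms, each from a finite set, so it has only finitely many possible values $p$. For each of them, $\{x:\Theta_v(x)\le p\}$ is a finite union of intervals. Let $C\subseteq[0,L]$ be the finite set consisting of $0$, the boundary points of all these sets, and the jump points of all response functions.

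We call the numbers $s+c$, with $s$ an entry of the record and $c\in C$, the *marks*. They form a list of fixed length. Their *order* is the outcome ($<$, $=$ or $>$) of all pairwise comparisons in this list. Let $T'\le\infty$ be the first time after $T$ at which a non-input neuron fires. We claim:

> *The order of the marks determines whether $T'$ is finite and, if so, a mark that equals $T'$ and the non-input neurons that fire at $T'$.*

The marks cut $(T,\infty)$ into cells, namely single points and open intervals. For $t$ in a given cell, the order tells us how each $t-s$ compares with each $c\in C$. This fixes every term of $\tilde P_v(t)$. By the choice of $C$ it then fixes the truth of

$$\tilde P_v(t)\ge\Theta_v(t-s_v),$$

where $s_v$ is the latest entry for $v$. Hence the infimum $t_v$ of the times $t>T$ satisfying this inequality is either $\infty$ or the left end of a cell, and the order tells us which.

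Every unrecorded spike is too old to matter or occurs no earlier than $T'$. So $\tilde P_v=P_v$ on $(T,T'+\Delta_{min})$. It follows that $T'=\min_v t_v$ and that, if $T'$ is finite, $v$ fires at $T'$ exactly if $t_v=T'$. This proves the claim.

The machine keeps the record in its registers. It starts with $T=0$ and all lists filled with $-L$, and repeats the following round.

- (a) Determine the order of the marks.
- (b) Set $T$ to the mark given by the claim. Push it onto the lists of the neurons that fire, dropping their oldest entries. (If $T'=\infty$, nothing remains to be simulated.)
- (c) Raise every entry below $T-L$ to $T-L$. Then, while $T>L$, subtract $L$ from all entries, including $T$.

Part (a) is a finite tree of comparisons between registers shifted by constants. At each of its leaves, (b) is a fixed sequence of assignments. Part (c) is harmless, since only differences of times matter. It ensures that every round starts with $0\le T\le L$ and with all entries within $L$ of $T$. Hence all numbers stay in $[-3L,3L]$, and the loop in (c) runs at most twice. A round thus takes a bounded number of steps and simulates at least one spike.

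The program labels keep track of where the first spikes of the two output neurons stand in the record. These spikes are less than $L$ apart, so the earlier one is still intact when the later one is recorded. The machine then copies both to its output registers and halts. ∎

**Theorem 3.2** *For every N⁻-RAM $\mathcal M$ there is an SNN that simulates $\mathcal M$ in real-time, with arbitrarily prescribed piecewise constant response functions and arbitrarily prescribed threshold functions satisfying conditions 1 and 2. Its graph, signs and delays depend only on $\mathcal M$ and the six constants.*

**Proof** We build a gate, use it to lay out the program in an infinite network with one stage per step, and then roll this network up into a finite ring. Each input neuron fires once.

*Weights.* Make the excitatory weights so large that each EPSP at a neuron $v$ contributes at least $\Theta_v(0)$ for as long as it lasts. The total excitation of $v$ is bounded, because of the refractory periods. Make the inhibitory weights so large that each IPSP outweighs this bound for as long as it lasts.

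Call $v$ *enabled* when it receives some EPSP and no IPSP. Then $P_v(t)\ge\Theta_v(0)$ exactly when $v$ is enabled, and the firing rule gives:

> (1) *A neuron that is never enabled is silent. Otherwise it fires first at the infimum of the times at which it is enabled, and never after their supremum.*

*Wires and vetoes.* The intervals $[m\Delta_{min},m\Delta_{max}]$ overlap for large $m$. We can therefore fix $U\ge2B$ such that every $d\ge U/2$ is a sum of two or more admissible delays. We say that a neuron *signals at* $t$ if it fires at $t$ and has no spike outside $[t,t+U]$.

A *chain* of delay $d$ from $u$ to $v$ is a path through new neurons whose delays add up to $d$. All its synapses are excitatory, except possibly the last. Put $\kappa=\sigma_{max}/\Delta_{min}$, and apply (1) along the at most $d/\Delta_{min}$ synapses of the chain. If $u$ is silent, so is the chain. If $u$ fires first at $t$, the first pulse *arrives* at $v$ exactly at $t+d$. If $u$ signals at $t$, all spikes and pulses of the chain are over by $t+d+U+\kappa d$.

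Put $W=(4+5\kappa)U$. We use two kinds of connections.

- A *wire* is a chain of delay at most $5U$ that ends in an EPSP. A signal that arrives through it at time $a$ excites the target only within $[a,a+W-3U]$.
- A *veto* is a bundle of chains that end in IPSPs, with delays $U+j\sigma_{min}/2$ for the integers $0\le j\le2W/\sigma_{min}$. If its source fires first at $t$, it *arrives* at $b=t+U$. Its pulses overlap, so it inhibits the target throughout $[b,b+W]$, and not before $b$.

A *gate* is a neuron with a veto to itself. Its behaviour is as follows.

> (2) *Suppose that a gate receives a signal through exactly one wire, arriving at $a$, and through at most one veto from another neuron, arriving at $b\ge a-3U$ (put $b=\infty$ if there is none). Suppose that its remaining connections from other neurons are silent. Then the gate signals at $a$ if $a<b$, and is silent if $b\le a$.*

Indeed, if $b\le a$, the inhibition on $[b,b+W]$ covers all the excitation. Now let $a<b$. The gate cannot fire before $a$, so it receives no IPSP before $\min(b,a+U)$, and it fires at $a$. From $a+U$ on, its own veto covers the rest of the excitation. This proves (2).

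*The program.* Stage $n=0,1,2,\dots$ of the network $\mathcal N_\infty$ has a gate $(\ell,S)_n$ for each label $\ell$ and register $S$. With $T_n=B+4U(n+1)$, we connect these gates so that the following holds.

> (3) *If after $n$ steps $\mathcal M$ is at label $\ell$, then $(\ell,S)_n$ signals at $T_n+[S]$ for every $S$, and the gates of stage $n$ that belong to other labels are silent. If $\mathcal M$ has halted earlier, all of stage $n$ is silent.*

Let $\ell_0$ be the initial label. If $S$ is an input register, $(\ell_0,S)_0$ gets a wire of delay $4U$ from the corresponding input neuron. If $S$ starts with the constant $\gamma$, it gets a wire of delay $4U+\gamma$ from the reference neuron. This gives (3) for $n=0$. In the inductive step only the connections belonging to the current label $\ell$ can carry spikes, so we may treat each statement separately. HALT gets no connections.

Any other statement that is not a test has one successor $\ell'$. It gives each register $S$ a new content $[S^*]+\beta_S$, where the register $S^*$ and the constant $\beta_S\in[-B,B]$ depend only on the statement and on $S$. We lay a wire of delay $4U+\beta_S$ from $(\ell,S^*)_n$ to $(\ell',S)_{n+1}$. By (2) the latter signals at $T_{n+1}+[S^*]+\beta_S$, as required.

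A test continues at $\ell^+$ if $[A]\ge[R]$ and at $\ell^-$ otherwise. We may assume $\ell^+\ne\ell^-$, since otherwise it is a GOTO. We give it two more gates $g,g'$ in stage $n$ and the connections below, where $S$ ranges over all registers. The last column applies when the source of the veto signals.

| gate | wire from | wire delay | veto from | $a-T_n$ | $b-T_n$ |
|---|---|---|---|---|---|
| $g$ | $(\ell,A)_n$ | $U$ | $(\ell,R)_n$ | $U+[A]$ | $U+[R]$ |
| $g'$ | $(\ell,A)_n$ | $2U$ | $g$ | $2U+[A]$ | $2U+[A]$ |
| $(\ell^+,S)_{n+1}$ | $(\ell,S)_n$ | $4U$ | $g$ | $4U+[S]$ | $2U+[A]$ |
| $(\ell^-,S)_{n+1}$ | $(\ell,S)_n$ | $4U$ | $g'$ | $4U+[S]$ | $3U+[A]$ |

Register contents differ by at most $U$. Hence $b\ge a-3U$ in every row, and $b\le a$ in the last three. By (2), $g$ signals exactly if $[A]<[R]$, and $g'$ signals exactly if $g$ is silent. So the gates of the wrong successor are silenced, and those of the right one signal at $T_{n+1}+[S]$. This proves (3).

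*The ring.* Count the inner neurons of a chain as part of the stage in which the chain starts. The gates of stage $n$ fire only in $[T_n-U,T_n+4U]$, and all chains have delay at most $U+W$. So there is an $H$, depending only on $U$ and $\kappa$, such that the neurons of stage $n$ fire and receive pulses only in the window $[T_n-H,T_n+H]$.

Choose $N$ with $4UN>2H+\tau_{end}$. Let $\mathcal N$ be the finite network obtained by identifying stages whose numbers agree modulo $N$. Given the shapes prescribed for $\mathcal N$, choose its weights as above, and use the same shapes and weights for all copies in $\mathcal N_\infty$.

Now assign to each neuron $v$ of $\mathcal N$ the union of the spike trains of its copies. Its potential is then the sum of their potentials. The windows of these copies are more than $\tau_{end}$ apart. Hence $v$ has potential $0$ between the windows, enters each window with its threshold back at $\Theta_v(0)$, and obeys the firing rule inside it just as the copy does. By uniqueness, these unions are the spike trains of $\mathcal N$.

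Finally, for each of the two output registers $S$, lead wires of delay $U$ from the $N$ gates $(\mathrm{HALT},S)$ to an output neuron. By (3) and (1), the first spikes of these two neurons differ by the output of $\mathcal M$.⁴ Each step of $\mathcal M$ takes time $4U$, during which each neuron fires at most $4U/\tau_{ref}+1$ times. After HALT the network falls silent within a fixed time. The simulation is therefore real-time. ∎

⁴ To make each output neuron fire only once, shorten these wires by $\min(\tau_{ref},U)/2$ and put a veto in parallel with each. The veto arrives during the absolute refractory period and outlasts the excitation.

Piecewise constant functions are piecewise monotone, so the two simulations give the theorem of Maass and Ruf:

**Theorem 3.3** *On real inputs and outputs from a bounded range, N⁻-RAMs and SNNs with piecewise constant response and threshold functions simulate each other in real-time.*

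Applying Theorem 3.1 and then Theorem 3.2, we also obtain:

**Corollary 3.4** *On such inputs and outputs, SNNs with piecewise constant response functions have the same power, up to real-time simulation, whether their threshold functions are piecewise constant or piecewise monotone.*

The lower bound of [Maass 99] follows by their argument with very small inputs, which we can apply directly to the marks. We state it in the decision form that they prove. The inputs $x,y,z\ge0$ are firing times measured from a reference spike at time $0$, and the answer is whether a designated neuron fires.

**Theorem 3.5** *An SNN with piecewise constant response functions and piecewise monotone threshold functions cannot decide, with a bounded number of spikes and for all sufficiently small $x,y,z\ge0$, whether $x+y=z$. The same holds for $x-y=z$, and for $\beta x=z$ with any fixed positive $\beta\ne1$.*

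**Proof** Run the rounds from the proof of Theorem 3.1 without part (c). Their number is bounded, so every mark has the form $r+\gamma$, with $r\in\{0,x,y,z\}$ and $\gamma$ in a fixed finite set $\Gamma$. Let $x,y,z$ be smaller than every positive difference in $\Gamma$. Then two marks compare as their constants $\gamma$ do or, if these agree, as their terms $r$ do. By induction on the rounds, the order of $0,x,y,z$ determines the expressions for all marks, and hence which neurons fire.

For small $\delta>0$ the network therefore gives the same answer on $(\delta,2\delta,3\delta)$ and $(\delta,2\delta,4\delta)$. This settles addition, and subtraction follows by renaming the inputs. For multiplication use $(\delta,0,\beta\delta)$ and $(\delta,0,\beta^2\delta)$. ∎

## 4 Conclusion

We have proved the Maass–Ruf characterization directly from the firing rule. With step pulses, every new spike occurs at an earlier firing time plus a constant, and comparisons decide which one. This is what an N⁻-RAM can compute. Conversely, a volley of spikes carries both the data and the control state of such a machine, so delay lines and one kind of gate suffice to run its program.
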